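\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage{titlesec}
\usepackage{hyperref}
\titleformat{\section}{\sffamily\Large\bfseries}{\thesection.}{1em}{}
\titleformat{\subsection}{\sffamily\large\bfseries}{\thesubsection.}{1em}{}
\newtheoremstyle{sfstyle}{\topsep}{\topsep}{\itshape}{}{\sffamily\bfseries}{.}{1em}{}
\theoremstyle{sfstyle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bX}{\mathbf{X}}
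\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\VR}{\mathrm{VR}}
\newcommand{\MC}{\mathtt{MC}}

\title{\sffamily\bfseries The Critical Dimension for Wasserstein Distributionally Robust
Rare-Event Simulation with Non-Convex Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahn, Chen and Zheng showed that importance sampling estimates the worst-case probability of a
convex rare event, over a 2-Wasserstein ball around a Gaussian, with vanishing relative error.
We determine how much of this efficiency survives without convexity. Take a $q$-Wasserstein ball
of fixed radius around the standard Gaussian in $\R^n$, and a closed target whose distance from
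the origin is $r$ and whose mean distance from a Gaussian point is of the same order. The target
is accessed through $N$ adaptive nearest-point queries. For large $r$, $n\ge C\log r$ and
$Cr^q\le N\le r^{O(1)}$, we prove that the best algorithm improves on the worst-case squared
error of crude Monte Carlo, at 95\% confidence, by the factor
$\exp\{\Theta((\log^5r/n)^{1/4})\}$, up to multiplicative constants. For these budgets,
\emph{crude Monte Carlo is therefore minimax optimal, up to a constant, exactly when
$n\gtrsim\log^5r$}. If $n/\log r\to\infty$, the optimal relative error multiplied by $\sqrt N$
vanishes for $q\le2$ and diverges for $q>2$. The lower bound hides random cylinders behind a
nearly round polytope. The upper bound uses one stage of splitting and needs no mixing assumption.
\end{abstract}

\section{Introduction}
The probability of a rare failure can change by orders of magnitude under a small change of the
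input model. A common safeguard is to report the largest probability over a Wasserstein ball
around the nominal distribution. By the duality theorem of \citet{BM}, this number depends only
on the law of the distance from a nominal sample to the failure set. \citet{ACZ} built on this
fact to design Distributionally Robust Importance Sampling (DRIS). For a Gaussian nominal
distribution, a 2-Wasserstein ball and a convex target at distance $r$ from the origin, they
proved that the relative error per sample of DRIS is $o(1/r)$. They left open the extensions to
non-convex targets and to Wasserstein balls of other orders.

The first extension matters because a system with several failure modes has a union of sets as
its target. Such unions are known to defeat a single change of measure \citep{GW}, but this does
not rule out a better algorithm. Indeed, the robust problem seems to favor the simulator. DRIS
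evaluates the distance to the target at every sample, usually by computing a nearest point. That
point shows the direction of failure from anywhere in space, and the distance is a natural
importance function for splitting. One may therefore hope to keep a large advantage over crude
Monte Carlo for every closed target.

We show that this hope fails once the dimension $n$ is polylogarithmic in $r$, and we locate the
threshold. Fix the order $q\ge1$ and the radius of the ball. Consider closed targets at distance
$r$ from the origin whose mean distance from a Gaussian point lies in $[r/2,3r/2]$. Their
worst-case probabilities are of order $r^{-q}$. For large $r$, $n\ge C\log r$ and
$1000\le N\le r^{O(1)}$, we prove that the minimax 95\% relative error after $N$ nearest-point
queries is of order
\begin{equation}\label{eq:intro}
\frac{1}{r\sqrt{\log r}}\,\log\bigg(1+\sqrt{\frac{r^q}{NG}}\bigg),
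\qquad\text{where}\quad \log G\asymp\Big(\frac{\log^5r}{n}\Big)^{1/4}
\end{equation}
(Theorems~\ref{thm:lower} and~\ref{thm:upper}). The implied constant in $\log G$ differs between
the two bounds. Crude Monte Carlo attains \eqref{eq:intro} with $G=1$.

This limits both extensions. For $n\ge\log^5r$, no algorithm in this model improves the
worst-case error of crude Monte Carlo by more than a constant. This covers adaptive importance
sampling, cross-entropy methods and splitting. For $q=2$ and polynomial budgets $N\ge r^2$, the
optimal error is then $r$ times the DRIS rate. Moreover, when $n/\log r\to\infty$ and
$r^q\le N\le r^{O(1)}$, the order $q=2$ is the largest one for which the relative error per
sample can vanish (Corollary~\ref{cor:order}).

Regarding lower bounds, the closest work that we know concerns other tasks and other oracles.
\citet{HB} and \citet{CAG} determine query complexities of log-partition functions and of convex
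volumes in fixed dimension. \citet{VN} obtains the dimension-free cost of sampling a Lipschitz
tilt of a Gaussian by hiding a cap in a function that is zero elsewhere. A distance function
cannot be flat away from its target, and the price of this constraint produces the exponent in
\eqref{eq:intro}. Our replacement for a flat background is a rare-event version of the random
polytope of \citet{Naz}, which attains the order $n^{1/4}$ in the Gaussian perimeter bound of
\citet{Ball}; see also \citet{NP}. That polytope was used by \citet{CDNSW} to prove
membership-query lower bounds for convexity testing.

Regarding algorithms, \citet{WKT} give importance sampling bounds that are explicit in the
dimension and in the local shape of the boundary. We assume nothing about the boundary. Our
procedure is one stage of subset simulation \citep{AB} with Crank--Nicolson moves
\citep{CRSW,PBZS}. The contribution here is its analysis, which applies even when the Markov
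chain never mixes.

Section~\ref{sec:problem} defines the query model, and Section~\ref{sec:prelim} collects the dual
formula and two benchmarks. Section~\ref{sec:main} contains the algorithm, the lower bound and
their consequences. Section~\ref{sec:conclude} discusses what remains open. The proofs occupy the
two appendices.

\section{Problem Formulation}\label{sec:problem}
Let $\sP_0$ be the standard normal distribution on $\R^n$, with expectation $\sE_0$, and let
$\mathcal W_q$ be the Wasserstein distance of order $q\ge1$ for the Euclidean norm. Given
$\delta>0$ and a nonempty closed set $\cE\subset\R^n$, the quantity to be estimated is
\[
p_*=p_*(\cE)=\sup\{\sP(\bX\in\cE):\mathcal W_q(\sP_0,\sP)\le\delta\}.
\]
Write $d(\bx,\cE)$ for the distance from $\bx$ to $\cE$. Our class of targets is
\[
\cC_{n,r}=\big\{\cE\subset\R^n\text{ closed}:\ d(\bzero,\cE)=r,\ \ r\be_1\in\cE,\ \
r/2\le\sE_0[d(\bX,\cE)]\le3r/2\big\}.
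\]
As in \citet{ACZ}, a point of the target nearest to the origin is known in advance and lies on
the first axis. The last condition keeps the event rare in very high dimension. It holds
automatically when $n\le r^2/4$, because $|d(\bx,\cE)-r|\le\|\bx\|$.

A \emph{query} at $\bx\in\R^n$ returns $d(\bx,\cE)$ and a nearest point of $\cE$. In case of a
tie, it returns the lexicographically largest one. An algorithm knows $n,r,q,\delta$, makes at
most $N$ queries and outputs a number $\widehat p$. Its queries and its output are arbitrary
measurable functions of a random seed and the earlier replies. All other computation is free.

\begin{definition}\label{def:error}
The 95\% relative error of an algorithm on $\cE$ is
\[
\RE(\widehat p,\cE)=\inf\{y\ge0:\sP(|\widehat p-p_*|>yp_*)\le0.05\}.
\]
The minimax error $e^*(n,r,N)$ is the infimum of $\sup_{\cE\in\cC_{n,r}}\RE(\widehat p,\cE)$ over
all algorithms with at most $N$ queries.
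\end{definition}

By Markov's inequality, a lower bound on $e^*$ also bounds the relative root mean squared error,
up to the factor $\sqrt{20}$. The product $\sqrt N\,e^*$ is the finite-budget counterpart of the
relative error per sample studied by \citet{ACZ}.

We fix $q$, $\delta$ and a budget exponent $A>q$. Positive constants $c,C,C_0,C_1,\dots$ depend
only on these three numbers, and $c,C$ may change between lines. The same convention applies to
$\asymp$. Every statement involving $r$ is made for all $r\ge r_0(q,\delta,A)$. We put
\begin{equation}\label{eq:notation}
L=\log r,\qquad
\kappa=\min\Big\{L,\Big(\frac{L^5}{n}\Big)^{1/4}\Big\},\qquad
\Psi_r(m)=\frac{\log\big(1+\sqrt{r^q/m}\big)}{r\sqrt L}.
\end{equation}
The function $\Psi_r$ is decreasing, and $\Psi_r(m/a)\le\sqrt a\,\Psi_r(m)$ for $a\ge1$. Constant
factors in its argument therefore do not affect its order. Finally, $\Phi$ is the standard normal
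distribution function and $\bar\Phi=1-\Phi$.

\section{Preliminaries}\label{sec:prelim}
This section reduces the problem to estimating the distribution function
$F(t)=\sP_0(d(\bX,\cE)\le t)$. It then records the two error rates with which the main results
will be compared.

\medskip
{\sffamily\bfseries The dual formula.} We use the following case of strong duality.

\begin{lemma}[Theorem 1 of \citealp{BM}, for an indicator]\label{lem:dual}
For every nonempty closed set $\cE$,
$p_*=\inf_{\lambda\ge0}\{\lambda\delta^q+\sE_0[(1-\lambda\,d(\bX,\cE)^q)_+]\}$.
\end{lemma}

For a nonnegative nondecreasing function $G$ on $[0,\infty)$, define
\[
J_G(u)=\frac1{u^q}\Big(\delta^q+\int_0^uqt^{q-1}G(t)\,dt\Big),\qquad
Q(G)=\inf_{u\ge r/4}J_G(u).
\]
The substitution $\lambda=u^{-q}$ turns Lemma~\ref{lem:dual} into $p_*=\inf_{u>0}J_F(u)$.

\begin{lemma}[Order of $p_*$]\label{lem:order}
For $\cE\in\cC_{n,r}$, the function $F$ is continuous on $(0,\infty)$, with
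$F(r/3)\le e^{-r^2/72}$ and $F(2r)\ge3/4$. There is $u_*\in[r/4,2r]$ such that
$p_*=Q(F)=J_F(u_*)=F(u_*)$. Moreover,
\[
\big(\delta/(2r)\big)^q\le p_*\le\bar p\coloneqq(4\delta/r)^q.
\]
\end{lemma}

{\sffamily\bfseries Plug-in estimators.} All our estimators have the form $Q(\widehat F)$. The
next lemma converts a variance bound for $\widehat F$ into an error bound. The parameter $m$ plays
the role of an effective sample size.

\begin{lemma}[Plug-In Error]\label{lem:plugin}
Let $\cE\in\cC_{n,r}$, $m\ge1000$ and $p_1=500\max\{p_*,1/m\}$. Let $\widehat F$ be a random
nonnegative nondecreasing function such that
\[
\sE[\widehat F(t)]=F(t)\quad\text{and}\quad\Var(\widehat F(t))\le\frac{F(t)+r^{-q-3}}{m}
\qquad\text{for all $t\ge0$ with }F(t)\le p_1.
\]
Then $|Q(\widehat F)-p_*|\le Cp_*\Psi_r(m)$ with probability at least $0.99$.
\end{lemma}

By \emph{crude Monte Carlo} we mean $Q(\widehat F)$, where $\widehat F$ is the empirical
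distribution function of the distances of $N$ independent samples from $\sP_0$. This is the dual
form of the crude benchmark in \citet{ACZ}. Let $e^{\MC}(n,r,N)$ be the supremum of its 95\%
relative error over $\cC_{n,r}$.

\begin{proposition}[Two Benchmarks]\label{prop:bench}\leavevmode
\begin{enumerate}
\item[(a)] For all $n\ge1$ and $N\ge1000$, $e^{\MC}(n,r,N)\le C\Psi_r(N)$. There is $C_1\ge1$ such
that $e^{\MC}(n,r,N)\asymp r^{q/2-1}/\sqrt{NL}$ whenever $N\ge C_1r^q$.
\item[(b)] For $n\le\sqrt r$ and $N\ge4000$, an importance sampling estimator with $N$ queries has
95\% relative error at most $C/(r\sqrt{NL})$ on every convex $\cE\in\cC_{n,r}$.
\end{enumerate}
\end{proposition}

Part (b) is a finite-sample form of the rate in Theorem~3 of \citet{ACZ}, and it uses their idea
of sampling in a supporting half-space. We include it to show that the rate for convex targets
persists for every $q$ and far beyond dimension $\log^5r$. The losses established below are thus
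caused by non-convexity.

\section{Main Algorithm and Results}\label{sec:main}
We first give an algorithm that multiplies the effective sample size by $e^{c\kappa}$ on all of
$\cC_{n,r}$. We then show that, for $n\ge C_0\log r$ and polynomial budgets, no algorithm
multiplies it by more than $e^{C\kappa}$.

\subsection{Splitting Algorithm}
The gain comes from the fact that $F$ cannot increase abruptly.

\begin{lemma}[Slow Growth of $F$]\label{lem:growth}
Let $n\le L^5$ and $\cE\in\cC_{n,r}$, and put $D=\kappa/(16\sqrt L)$. If $u\ge r/4$ and
$F(u)\le r^{-2/3}$, then $F(u+D)\le r^{-1/4}$.
\end{lemma}

For $n\ge L$, the width $D$ is of order $L^{3/4}n^{-1/4}$. The lemma is thus a tail analogue of
the perimeter bound of \citet{Ball}. It says that the inflated target is surrounded by a layer of
width $D$ that is still rare. A sample that lands in this layer can be followed by a long Markov
chain at a bounded average cost. Algorithm~\ref{alg:split} finds such a layer from a pilot run.
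It uses only the distances in the replies.

\begin{algorithm}[ht]
\caption{One-Stage Splitting}\label{alg:split}
\begin{algorithmic}[1]
\State \textbf{Input:} $n$, $r$, $q$, $\delta$ and $N$
\State If $n>L^5$ or $N<r^{3/4}$, return the crude Monte Carlo estimate
\State Set $M=\lceil r^{1/10}\rceil$, $\tau=M^{-1/2}$ and $N'=\lfloor N/600\rfloor$
\State Query $M$ samples from $\sP_0$. Let $v$ be the least distance and $H=\{\bx:d(\bx,\cE)\le v\}$
\For{$i=1,\dots,N'$}
\State Draw $\bX_{i,1}\sim\sP_0$ and query it
\State If $\bX_{i,1}\notin H$, set $\bX_{i,2}=\dots=\bX_{i,M}=\bX_{i,1}$ and go to the next $i$
\For{$j=1,\dots,M-1$}
\State Query $\bX'=e^{-\tau}\bX_{i,j}+\sqrt{1-e^{-2\tau}}\,\bZ$, with a fresh $\bZ\sim\sP_0$
\State Set $\bX_{i,j+1}=\bX'$ if $\bX'\in H$, and $\bX_{i,j+1}=\bX_{i,j}$ otherwise
\EndFor
\EndFor
\State Set $\widehat F(t)=(N'M)^{-1}\sum_{i,j}\one\{d(\bX_{i,j},\cE)\le t\}$
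\State \textbf{Return:} $Q(\widehat F)$ (stop early and return $0$ if more than $N$ queries would be needed)
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper Bound]\label{thm:upper}
For all $n\ge1$, $N\ge1000$ and $\cE\in\cC_{n,r}$, the output of Algorithm~\ref{alg:split}
satisfies
\[
\RE(\widehat p,\cE)\le C\,\Psi_r\big(Ne^{\kappa/640}\big).
\]
\end{theorem}

The set $H$ may have many components, so there is no useful spectral gap. The proof shows instead
that a chain started in the inflated target spends, on average, only a fraction $O(e^{-c\kappa})$
of its time there (Lemma~\ref{lem:occupation}). This local property is enough for variance
reduction.

\subsection{Limits of Efficiency}
The following theorem is our main result.

\begin{theorem}[Lower Bound]\label{thm:lower}
There is $C_0$ such that, for all $n\ge C_0\log r$ and $1\le N\le r^A$,
\[
e^*(n,r,N)\ge c\,\Psi_r\big(Ne^{C\kappa}\big).
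\]
The bound remains true if $\cC_{n,r}$ is restricted to targets with a convex complement.
\end{theorem}

The hard targets are the exceedance sets of convex losses of the form
\begin{equation}\label{eq:hard}
\cE(\Pi)=\Big\{\bx:\ \max_{\bth\in S}\bth^\top\bx\ge r\ \text{ or }\
\|P_V\bx\|\ge r\text{ for some }V\in\Pi\Big\}.
\end{equation}
Here $S$ is a fixed finite set of unit vectors, $\Pi$ is a Poisson process of subspaces of
dimension about $\sqrt{nL}$, and $P_V$ is the orthogonal projection onto $V$. The half-spaces
indexed by $S$ contribute almost nothing to $p_*$. Yet wherever a query is placed, one of them
almost always supplies the nearest point. The subspaces determine $p_*$, but a subspace shows up
in a reply only if it is unusually well aligned with the query. The alignment needed to be seen
is within $O(\kappa/\sqrt L)$ of the alignment needed to affect $p_*$. The tail of the alignment
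decays at rate $O(\sqrt L)$, so a chosen query is worth at most $e^{O(\kappa)}$ random samples.

To compare with crude Monte Carlo, define the optimal variance ratio $\VR^*=(e^{\MC}/e^*)^2$.

\begin{corollary}[Critical Dimension]\label{cor:dimension}
For $n\ge C_0\log r$ and $C_1r^q\le N\le r^A$,
\[
c\exp\bigg\{c\Big(\frac{\log^5r}{n}\Big)^{1/4}\bigg\}\le\VR^*\le
C\exp\bigg\{C\Big(\frac{\log^5r}{n}\Big)^{1/4}\bigg\}.
\]
In this range, $\VR^*$ stays bounded as $r\to\infty$ if and only if $\log^5r=O(n)$.
\end{corollary}

For example, let $q=2$, $\log^5r\le n\le\sqrt r$ and $r^2\le N\le r^A$. The minimax error over
$\cC_{n,r}$ is then of order $1/\sqrt{N\log r}$, while convex targets allow
$O(1/(r\sqrt{N\log r}))$. In terms of sample size, the ratio is $r^2\asymp1/p_*$. The first rate
still gives a vanishing relative error per sample, by a logarithmic margin. That margin is lost
for every larger order.

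\begin{corollary}[Critical Wasserstein Order]\label{cor:order}
Let $r\to\infty$ with $n/\log r\to\infty$ and $r^q\le N\le r^A$. Then
$\sqrt N\,e^*(n,r,N)=r^{q/2-1+o(1)}$. This quantity tends to $0$ if $1\le q\le2$ and to $\infty$
if $q>2$.
\end{corollary}

\section{Concluding Remarks}\label{sec:conclude}
For Gaussian inputs and polynomial budgets, nearest-point information improves the worst-case
order of crude Monte Carlo on non-convex targets only below dimension $\log^5r$. Above that
dimension, an extension of DRIS with a better guarantee must restrict the targets further or use
an explicit description of them. Convexity of the safe region is not a sufficient restriction.

The results have three limitations. First, the lower bound is minimax: the hard targets depend on
$r$ and $N$, and their dimension grows with $r$. It makes no claim about the dilations of one set
in a fixed dimension, or about the limit $N\to\infty$ at fixed $r$. Second, the constants in the
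exponents of Theorems~\ref{thm:upper} and~\ref{thm:lower} do not match. We do not know whether
$\kappa^{-1}\log\VR^*$ converges when $\log r\ll n\ll\log^5r$. Third, the constants and the
threshold $r_0$ are not optimized. Algorithm~\ref{alg:split} serves to show that the lower bound
has the right form, and we make no claim about its numerical performance.

\appendix
\section{Proofs of the Theoretical Results}
We use the Gaussian isoperimetric inequality \citep{Borell,ST}: the closed $y$-neighborhood of a
set of $\sP_0$-measure $\Phi(z)$ has measure at least $\Phi(z+y)$. We also use Gaussian
concentration: a 1-Lipschitz function of $\bX\sim\sP_0$ exceeds its mean by $y\ge0$ or more with
probability at most $e^{-y^2/2}$. For nonnegative nondecreasing $G$ and $G'$, we have
\begin{align}
J_G(u)-J_{G'}(u)&\le\frac{4q}{r}\int_0^u(G-G')_+\,dt &&\text{for }u\ge r/4,\label{eq:J1}\\
J_G(u)&\ge\min\{J_G(v),G(v)\} &&\text{for }u\ge v>0.\label{eq:J2}
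\end{align}
The first inequality holds since $t^{q-1}/u^q\le4/r$. The second follows from
$J_G(u)\ge(v/u)^qJ_G(v)+(1-(v/u)^q)G(v)$.

\begin{proof}[Proof of Lemma~\ref{lem:order}]
The function $d(\cdot,\cE)$ is 1-Lipschitz, so concentration gives the bounds on $F(r/3)$ and
$F(2r)$. Its gradient has norm one almost everywhere outside $\cE$, and it vanishes almost
everywhere on each level set. Hence the positive level sets are null, and $F$ is continuous on
$(0,\infty)$.

For $u\le r/4$, we have $J_F(u)\ge\bar p>(3\delta/r)^q+F(r/3)\ge J_F(r/3)$. Also, $J_F(u)\to1$ as
$u\to\infty$. Thus $J_F$ attains its minimum $p_*\le\bar p$ at some $u_*>r/4$. Since
$J_F'(u)=(q/u)(F(u)-J_F(u))$, we get $F(u_*)=p_*$. This forces $u_*<2r$, and so
$p_*\ge\delta^q/u_*^q\ge(\delta/(2r))^q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plugin}]
We first show that
\begin{equation}\label{eq:decay}
F(t)\le F(v)\,e^{-\sqrt L(v-t)/4}\qquad\text{if }0\le t\le v,\ \ F(t)\le r^{-1/2},\ \ F(v)\le1/2.
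\end{equation}
We may assume $F(t)>0$. Write $F(t)=\bar\Phi(z)$ and $F(v)=\bar\Phi(z')$. Then $z\ge\sqrt L/2$ and
$z'\ge0$, and isoperimetry gives $z-z'\ge v-t$. Since $e^{z^2/2}\bar\Phi(z)$ is decreasing,
$F(t)/F(v)\le e^{-(z^2-z'^2)/2}\le e^{-z(z-z')/2}$. This proves \eqref{eq:decay}.

As $p_*<p_1\le1/2$, there is $u_1\in(u_*,2r)$ with $F(u_1)=p_1$. By Chebyshev's inequality, the
event $\Omega=\{\widehat F(u_1)\ge p_*\}$ fails with probability at most
$2p_1/(m(p_1-p_*)^2)\le0.005$.

\emph{Case 1: $mp_*\ge1$.} Here $p_1=500p_*\le r^{-1/2}$. Put
$\varrho=(4q/r)\int_0^{u_1}|\widehat F-F|\,dt$. By \eqref{eq:decay} with $v=u_1$,
\[
\sE[\varrho]\le\frac{4q}{r\sqrt m}\int_0^{u_1}\Big(\sqrt{F(t)}+r^{-(q+3)/2}\Big)dt
\le\frac{C\sqrt{p_*}}{r\sqrt{mL}}\le Cp_*\Psi_r(m).
\]
By \eqref{eq:J1}, $|J_{\widehat F}-J_F|\le\varrho$ on $[r/4,u_1]$. In particular,
$Q(\widehat F)\le p_*+\varrho$. On $\Omega$, \eqref{eq:J2} with $v=u_1$ also gives
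$Q(\widehat F)\ge p_*-\varrho$. Markov's inequality finishes this case.

\emph{Case 2: $mp_*<1$.} Here $p_1/p_*=500/(mp_*)$, so $\Psi_r(m)\ge c\log(p_1/p_*)/(r\sqrt L)$.
By \eqref{eq:decay},
\[
\int_0^{u_*}F\,dt\le\frac{4p_*}{\sqrt L}\qquad\text{and}\qquad
u_1-u_*\le\frac{4\log(p_1/p_*)}{\sqrt L}.
\]
By \eqref{eq:J1}, $Q(\widehat F)-p_*\le(4q/r)\int_0^{u_*}\widehat F\,dt$. The right-hand side has
mean at most $Cp_*\Psi_r(m)$, and Markov's inequality applies. In the other direction,
\eqref{eq:J2} gives $Q(\widehat F)\ge\min\{p_*,\delta^q/u_1^q\}$ on $\Omega$, and
\[
\frac{\delta^q}{u_1^q}=\frac{\delta^q}{u_*^q}\Big(\frac{u_*}{u_1}\Big)^q
\ge p_*\Big(1-\frac{16q}{r\sqrt L}\Big)\Big(1-\frac{4q(u_1-u_*)}{r}\Big)
\ge p_*\big(1-C\Psi_r(m)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
(a) The upper bound is Lemma~\ref{lem:plugin} with $m=N$. For the lower bound, take
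$\cE=\{x_1\ge r\}$, which lies in $\cC_{n,r}$ for every $n$. Put $s=r-u_*$. Then
$\bar\Phi(s)=p_*$, so $s\asymp\sqrt L$. The variable $Y=(1-d(\bX,\cE)^q/u_*^q)_+$ lies between
$1$ and $q$ times $\min\{(X_1-s)_+/u_*,1\}$. Hence $\sE_0[Y^j]\asymp p_*(r\sqrt L)^{-j}$ for
$j=1,2,3$. If $\bar Y$ is the sample mean, then
\[
Q(\widehat F)-p_*\le J_{\widehat F}(u_*)-J_F(u_*)=\bar Y-\sE_0[Y].
\]
By the Berry--Esseen theorem, the right-hand side is below $-\sqrt{\Var(Y)/N}$ with probability
at least $\Phi(-1)-C/\sqrt{Np_*}$. This exceeds $0.1$ if $N\ge C_1r^q$ and $C_1$ is large. Thus
$e^{\MC}\ge c/(r\sqrt{LNp_*})$, as claimed.

(b) Define $s$ by $\bar\Phi(s)=4000\bar p$, and put $u=r-s$. Again $s\asymp\sqrt L$. Draw $N$
samples from $\sP_0(\,\cdot\mid X_1\ge s)$, and let $\widehat F$ be $\bar\Phi(s)$ times the
empirical distribution function of their distances. Convexity gives $\cE\subset\{x_1\ge r\}$. So
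for $t\le u$, $\widehat F(t)$ is unbiased and has variance at most $F(t)/m$, where
$m=N/\bar\Phi(s)\ge1/\bar p$. Since $r\be_1\in\cE$, $(u-1/s)^2+u/s\le u^2$ and $n\le\sqrt r$,
\[
F(u)\ge\sP_0\big(s+1/s\le X_1\le r\big)\,\sP_0\Big(\sum_{i\ge2}X_i^2\le u/s\Big)
=(e^{-1}+o(1))\bar\Phi(s)>500\bar p\ge p_1.
\]
Thus Lemma~\ref{lem:plugin} applies, and $\Psi_r(m)\le C/(r\sqrt{NL})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Let $\sigma=\kappa/(2L)$, so that $\sigma\le1/2$, $n\sigma^4\le L/16$ and $D=\sigma\sqrt L/8$. Let
$\bX$ and $\bZ$ be independent with law $\sP_0$. The density of $\bX+\sigma\bZ$ with respect to
$\sP_0$ has $L^2(\sP_0)$-norm $(1-\sigma^4)^{-n/4}\le e^{n\sigma^4/2}\le r^{1/32}$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:noise}
\sP\big(d(\bX+\sigma\bZ,\cE)\le u\big)\le r^{1/32}\sqrt{F(u)}\le r^{1/32-1/3}.
\end{equation}
Now fix $\bx$ with $t=d(\bx,\cE)\in(u,u+D]$, and let $\bx+t\bth$ be a nearest point of $\cE$. Then
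\[
d(\bx+\sigma\bZ,\cE)\le\|t\bth-\sigma\bZ\|\le t-\sigma\bth^\top\bZ+\frac{\sigma^2\|\bZ\|^2}{2t}.
\]
If $\bth^\top\bZ\ge\sqrt L/4$ and $\|\bZ\|\le L^3$, the right-hand side is at most
$u+D-2D+2\sigma^2L^6/r\le u$. Since $n\le L^5$, this event has probability at least
$\bar\Phi(\sqrt L/4)-e^{-L^6/8}\ge r^{-1/24}$. Comparison with \eqref{eq:noise} gives
$F(u+D)-F(u)\le r^{1/24+1/32-1/3}=r^{-25/96}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $n>L^5$, then $\kappa\le1$. If $N<r^{3/4}$, then $Ne^{\kappa/640}\le r^{7/8}$, and both
$\Psi_r(N)$ and $\Psi_r(Ne^{\kappa/640})$ are of order $\sqrt L/r$. In either case,
Proposition~\ref{prop:bench}(a) gives the result. We now assume $n\le L^5$ and $N\ge r^{3/4}$, and
we analyze the algorithm without its early stop.

\emph{Step 1: The Pilot Run.} Choose $u_2\ge r/3$ with $F(u_2)=r^{-2/3}$. Call $v$ \emph{good} if
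$v\ge u_2+D$ and $F(v)\le5/M$. By Lemma~\ref{lem:growth} and the continuity of $F$, this fails
with probability at most $Mr^{-1/4}+(1-5/M)^M\le0.01$. We condition on a good $v$. The inner loops
then use at most $N'MF(v)\le5N'$ queries in expectation. With probability at least $0.99$, the
total number of queries is at most $M+501N'\le N$, and the early stop is not triggered.

\emph{Step 2: The Variance.} Each chain preserves $\sP_0$, so $\widehat F$ is unbiased. Put
$\ell=L/16$. Then $\sP_0(H)\le5/M\le e^{-\ell}$ and $\tau\ell\le1$. Fix $t\le u_2$, and let
$B=\{\bx:d(\bx,\cE)\le t,\ \|\bx\|\le L^3\}$. If $d(\bx,B)<D/2$, then $H$ contains the ball of
radius $D/2$ around $\bx$. The proposal from such a point satisfies
$\|\bX'-\bx\|\le\tau\|\bx\|+\sqrt{2\tau}\|\bZ\|$, so $\sE\|\bX'-\bx\|^4\le C\tau^2L^{12}$. Since
$D\ge1/(16\sqrt L)$, it leaves $H$ with probability at most $C\tau^2L^{14}\le\tau\ell/12$. Hence
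Lemma~\ref{lem:occupation} applies, with
\[
\eta=4e^{-\kappa/640}+\frac{32}{\ell\sqrt M}\le5e^{-\kappa/640}.
\]
We have $\one\{d(\bx,\cE)\le t\}\le\one\{\bx\in B\}+\one\{\|\bx\|>L^3\}$ and
$\sP_0(\|\bX\|>L^3)\le e^{-L^6/8}$. Since the chains are independent,
\[
N'\,\Var(\widehat F(t))\le6\eta F(t)+2e^{-L^6/8}\le30e^{-\kappa/640}\big(F(t)+r^{-q-3}\big).
\]

\emph{Step 3: Conclusion.} Let $m=N'e^{\kappa/640}/30$. Then $p_1\le Cr^{-3/4}<F(u_2)$, so
Step~2 verifies the assumptions of Lemma~\ref{lem:plugin}. The three failure probabilities add up
to at most $0.03$, and $\Psi_r(m)\le C\Psi_r(Ne^{\kappa/640})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Replacing $\cE$ by $\cE\times\R$ preserves $F$, and hence $p_*$. It also preserves convexity of
the complement, and a query to $\cE\times\R$ is answered by one query to $\cE$. The minimax error
is therefore nondecreasing in $n$. Since $\kappa\le1$ for $n=\lceil L^5\rceil$, it suffices to
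treat $C_0L\le n\le\lceil L^5\rceil$. We compare two priors on targets, following Le Cam's method
\citep[Chapter~2]{Tsy}.

\emph{Step 1: The Two Priors.} We use the following objects from
Appendix~\ref{app:lemmas}: the number $\eps=r^{-(2q+A+6)}$, the uniform distribution $\nu$ on
$k$-dimensional subspaces, and the tail function $T$. Lemmas~\ref{lem:subspace}
and~\ref{lem:cover} provide numbers $b,\bar w,h,w_1$ and a set $S$. As $\kappa\le C_0^{-1/4}L$,
we can fix $C_0$ so large that $w_1\le b+\sqrt L\le\bar w$ and $h(w_1-b)\le C_2\kappa\le L/2$.
Then \eqref{eq:hazard} gives $\eps e^{-C_2\kappa}\le T(w_1)\le\eps$. Define
\[
\Lambda_0=\frac{16\bar p}{T(w_1)},\qquad
\sqrt{\Lambda_1}=\sqrt{\Lambda_0}+\frac1{10\sqrt{N\eps}},\qquad
\Delta=\frac{\log(\Lambda_1/\Lambda_0)}{2h},\qquad
\zeta=\frac{\delta^q\Delta}{12\,r^{q+1}}.
\]
We have $16\bar p\le\Lambda_0\eps\le16\bar p\,e^{C_2\kappa}\le Cr^{-1/2}$, and so
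$\Lambda_1\eps\le1$. Also, $\Delta=h^{-1}\log(1+(100N\Lambda_0\eps)^{-1/2})$ with
$h\asymp\sqrt L$. In particular, $cr^{-A/2}/\sqrt L\le\Delta\le C\sqrt L$. These facts give
\begin{equation}\label{eq:zeta}
\zeta/\bar p\ge c\,\Psi_r(Ne^{C_2\kappa}),\qquad\sqrt\eps=o(\zeta),\qquad\zeta=o(\bar p),
\end{equation}
uniformly in $n$ and $N$. For $i=0,1$, let $\Pi_i$ be a Poisson process of subspaces with
intensity measure $\Lambda_i\nu$. The two priors are the laws of the sets $\cE(\Pi_i)$ in
\eqref{eq:hard}.

For a finite set $\Pi$ of subspaces, let $\Theta$ consist of $S$ and all unit vectors in the
members of $\Pi$. Put $g(\bx)=\max_{\bth\in\Theta}\bth^\top\bx$. Then $\cE(\Pi)=\{g\ge r\}$ is
closed and has a convex complement. As it is a union of half-spaces,
\begin{equation}\label{eq:distance}
d(\bx,\cE(\Pi))=(r-g(\bx))_+,
\end{equation}
and the nearest points are $\bx+(r-g(\bx))_+\bth$ for the maximizers $\bth\in\Theta$. Since
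$\be_1\in S$ and $n\le r^2/4$, we have $\cE(\Pi)\in\cC_{n,r}$.

\emph{Step 2: The Priors Cannot Be Distinguished.} Put $R(\bzero)=\emptyset$, and for
$\bx\ne\bzero$ let
\[
R(\bx)=\{V:\|P_V\bx\|\ge b\|\bx\|/\sqrt n\}.
\]
By rotation invariance, $\nu(R(\bx))\le T(b)=\eps$. The reply at $\bzero$ is always $(r,r\be_1)$.
For $\bx\ne\bzero$, \eqref{eq:cover} shows that a subspace outside $R(\bx)$ contains no maximizer.
So the reply at $\bx$ depends on $\Pi$ only through $\Pi\cap R(\bx)$.

Fix an algorithm and its seed. Let $R[\Pi]$ be the union of the sets $R(\bx)$ over the queries
made on the target $\cE(\Pi)$. Then $\nu(R[\Pi])\le N\eps$. By induction on the queries, any
configuration that agrees with $\Pi$ on $R[\Pi]$ produces the same run. This has two consequences
for $\Xi=\Pi\cap R[\Pi]$. First, the output is a function of $\Xi$. Second, a subset
$\xi\subseteq\Pi$ equals $\Xi$ if and only if $\xi\subseteq R[\xi]$ and $\Pi\setminus\xi$ is
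disjoint from $R[\xi]$.

Let $\Pi$ be Poisson with intensity $\Lambda\nu$. We sum over $\xi\subseteq\Pi$ and apply the
multivariate Mecke equation \citep[Theorem~4.4]{LP}, which for $\varphi\ge0$ reads
\[
\sE\sum_{\xi\subseteq\Pi}\varphi(\xi,\Pi\setminus\xi)
=\int\Lambda^{|\xi|}\,\sE[\varphi(\xi,\Pi)]\,\bar\nu(d\xi),
\qquad\bar\nu=\sum_{j\ge0}\frac{\nu^{\otimes j}}{j!}.
\]
It shows that $\Xi$ has the $\bar\nu$-density
$f_\Lambda(\xi)=\Lambda^{|\xi|}e^{-\Lambda\nu(R[\xi])}\one\{\xi\subseteq R[\xi]\}$. This holds for
every $\Lambda>0$, so
\[
\int\sqrt{f_{\Lambda_0}f_{\Lambda_1}}\,d\bar\nu
=\int f_{\sqrt{\Lambda_0\Lambda_1}}(\xi)\,
e^{-(\sqrt{\Lambda_1}-\sqrt{\Lambda_0})^2\nu(R[\xi])/2}\,\bar\nu(d\xi)\ge e^{-1/200}.
\]
The total variation distance between the two laws of the output is thus at most
$(1-e^{-1/100})^{1/2}\le0.1$. Averaging over the seed preserves this bound.

\emph{Step 3: Concentration Under Each Prior.} Let $F_i$ be the function $F$ of the target
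$\cE(\Pi_i)$. For $t\in\R$, define
\begin{align*}
G_i(t)&=\sP_0\big(\|P_V\bX\|\ge r-t\text{ for some }V\in\Pi_i\big),\\
\bar G_i(t)&=\sE[G_i(t)]
=\sE_0\Big[1-\exp\Big\{-\Lambda_iT\big((r-t)\sqrt n/\|\bX\|\big)\Big\}\Big].
\end{align*}
Put $t_1=r-w_1\in[r/2,r]$, and let $0\le t\le t_1$. By \eqref{eq:distance} and \eqref{eq:tails},
$G_i(t)\le F_i(t)\le G_i(t)+\eps$. Also by \eqref{eq:tails}, adding one subspace changes $G_i(t)$
by at most $2\eps$. The Poincar\'e inequality for Poisson processes \citep[Theorem~18.7]{LP}
states that
$\Var(\varphi(\Pi))\le\Lambda\int\sE[(\varphi(\Pi\cup\{V\})-\varphi(\Pi))^2]\,\nu(dV)$. It yields
$\Var(G_i(t))\le4\Lambda_i\eps^2\le4\eps$. Hence $\sE|F_i(t)-\bar G_i(t)|\le3\sqrt\eps$, and
\[
\varrho_i\coloneqq|F_i(t_1)-\bar G_i(t_1)|+\frac{4q}{r}\int_0^{t_1}|F_i-\bar G_i|\,dt
\]
has mean at most $C\sqrt\eps$. By \eqref{eq:zeta}, $\varrho_i\le\zeta$ with probability $1-o(1)$.

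\emph{Step 4: Separation of the Two Values.} We claim that
\begin{equation}\label{eq:shift}
\bar G_0(t)\le\bar G_1(t-\Delta)+2\eps\qquad\text{for all }t\in\R.
\end{equation}
Recall that $\Lambda_1=e^{2h\Delta}\Lambda_0$. If $y+2\Delta\le\bar w$, then \eqref{eq:hazard}
gives $\Lambda_0T(y)\le\Lambda_1T(y+2\Delta)$. Otherwise,
$\Lambda_0T(y)\le\Lambda_0T(\bar w-2\Delta)\le\Lambda_1T(\bar w)\le\eps$. Thus
$\Lambda_0T(y)\le\Lambda_1T(y+2\Delta)+\eps$ for every $y$. Apply this with
$y=(r-t)\sqrt n/\|\bX\|$ on the event $\|\bX\|\ge\sqrt n/2$, where
$y+2\Delta\ge(r-t+\Delta)\sqrt n/\|\bX\|$. The complementary event has probability at most
$e^{-cn}\le\eps$ when $C_0$ is large. This proves \eqref{eq:shift}.

Let $p_0=Q(\bar G_0)$. We have $J_{\bar G_0}(r/3)\le(3\delta/r)^q+\sP_0(\|\bX\|\ge2r/3)\le\bar p$,
so $p_0\le\bar p$. Since $\sP_0(\|\bX\|\ge\sqrt n)\ge1/4$, we also have
\begin{equation}\label{eq:top}
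\bar G_i(t_1)\ge\tfrac14\big(1-e^{-16\bar p}\big)\ge2\bar p,\qquad i=0,1.
\end{equation}
By \eqref{eq:J2}, the infimum defining $p_0$ is therefore attained in $[r/4,t_1]$. Then
\eqref{eq:J1} gives
\begin{equation}\label{eq:low}
p_*(\cE(\Pi_0))\le p_0+\varrho_0.
\end{equation}
Next, let $\lambda=1-\Delta/(2r)$ and $u\in[r/4,t_1]$. For $y\in[0,1]$, we have $uy/\lambda\le2r$
and hence $uy\ge uy/\lambda-\Delta$. By \eqref{eq:shift},
\begin{align*}
J_{\bar G_1}(u)=\frac{\delta^q}{u^q}+\int_0^1qy^{q-1}\bar G_1(uy)\,dy
&\ge J_{\bar G_0}(u/\lambda)+(1-\lambda^q)\frac{\delta^q}{u^q}-2\eps\\
&\ge p_0+6\zeta-2\eps\ge p_0+5\zeta.
\end{align*}
Using \eqref{eq:J1} on $[r/4,t_1]$, and \eqref{eq:J2} with \eqref{eq:top} beyond $t_1$, we obtain
\begin{equation}\label{eq:high}
p_*(\cE(\Pi_1))\ge\min\{p_0+5\zeta,\,2\bar p\}-\varrho_1=p_0+5\zeta-\varrho_1.
\end{equation}

\emph{Step 5: Conclusion.} Suppose that an algorithm has 95\% relative error less than
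$\zeta/\bar p$ on every target $\cE(\Pi)$. Since $p_*\le\bar p$, its absolute error is at most
$\zeta$ with probability at least $0.95$. By Step~3, \eqref{eq:low} and \eqref{eq:high}, the event
$\{\widehat p\ge p_0+3\zeta\}$ has probability at most $0.05+o(1)$ under the first prior. Under
the second prior, it has probability at least $0.95-o(1)$. This contradicts Step~2. Hence
$e^*\ge\zeta/\bar p$, and \eqref{eq:zeta} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:dimension} and~\ref{cor:order}]
For $m\ge r^q$, we have $\Psi_r(m)\asymp r^{q/2-1}/\sqrt{mL}$. So for $n\ge C_0L$ and
$r^q\le N\le r^A$, the two theorems give
\[
c\,e^{-C\kappa}\,\frac{r^{q/2-1}}{\sqrt L}\le\sqrt N\,e^*\le C\,e^{-c\kappa}\,\frac{r^{q/2-1}}{\sqrt L}.
\]
Corollary~\ref{cor:dimension} now follows from Proposition~\ref{prop:bench}(a). If
$n/L\to\infty$, then $\kappa=o(L)$ and $e^{C\kappa}=r^{o(1)}$, which gives
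Corollary~\ref{cor:order}.
\end{proof}

\section{Technical Lemmas}\label{app:lemmas}
The first lemma bounds the occupation time of the chain in Algorithm~\ref{alg:split}. Its proof
combines hypercontractivity \citep{Nelson} with the exponential weight method of Gaffney and
Davies \citep[see][]{Davies}.

\begin{lemma}\label{lem:occupation}
Let $\ell\ge1$, $0<\tau\le1/\ell$ and $D>0$. Let $H$ and $B$ be Borel sets with
$\sP_0(H)\le e^{-\ell}$, and put $\omega(\bx)=\sP(e^{-\tau}\bx+\sqrt{1-e^{-2\tau}}\bZ\notin H)$
for $\bZ\sim\sP_0$. Suppose that every $\bx$ with $d(\bx,B)<D/2$ lies in $H$ and satisfies
$\omega(\bx)\le\tau\ell/12$. Let $\bX_1\sim\sP_0$, and generate $\bX_2,\dots,\bX_M$ from $H$ and
$\tau$ as in Algorithm~\ref{alg:split}. Then
\[
\sE\Big[\Big(\frac1M\sum_{j=1}^M\one\{\bX_j\in B\}\Big)^2\Big]\le3\eta\,\sP_0(B),
\qquad\text{where}\quad\eta=4e^{-\sqrt\ell D/10}+\frac{32}{\tau\ell M}.
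\]
\end{lemma}

\begin{proof}
We may assume that $B$ is nonempty. Inner products and norms $\|\cdot\|_s$ of functions refer to
$\sP_0$, and functions on $H$ are extended by zero. Let $\bX\sim\sP_0$, and let $\bX'$ be the
proposal from $\bX$. The pair $(\bX,\bX')$ is exchangeable, and
$U_\tau g(\bx)=\sE[g(\bX')\mid\bX=\bx]$ is the Ornstein--Uhlenbeck semigroup. Inside expectations,
we write $g$ and $g'$ for $g(\bX)$ and $g(\bX')$. On $L^2(H,\sP_0)$, the chain has the transition
operator $Kf=\one_HU_\tau f+\omega f$. This operator is self-adjoint with spectrum in $[0,1]$, and
\[
\cD(f)\coloneqq\langle f,(I-K)f\rangle=\tfrac12\sE\big[(f-f')^2;\ \bX,\bX'\in H\big].
\]

\emph{Step 1: Two Semigroup Estimates.} Hypercontractivity states that
$\|U_{\tau/2}g\|_2\le\|g\|_{1+e^{-\tau}}$. If $g$ vanishes outside $H$, H\"older's inequality then
gives $\langle g,U_\tau g\rangle\le\sP_0(H)^{\tanh(\tau/2)}\|g\|_2^2$. Since $\tau\le\tau\ell\le1$,
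\begin{equation}\label{eq:expand}
\tfrac12\sE[(g-g')^2]\ge\big(1-e^{-\ell\tanh(\tau/2)}\big)\|g\|_2^2\ge\frac{\tau\ell}{3}\|g\|_2^2.
\end{equation}
Next, let $\rho$ be bounded and 1-Lipschitz, let $a\in\R$, and put $g_t=U_tg$ for any
$g\in L^2(\sP_0)$. Gaussian integration by parts gives
\[
\frac{d}{dt}\|e^{a\rho}g_t\|_2^2
=-2\sE_0\big[e^{2a\rho}\big(\|\nabla g_t\|^2+2ag_t\nabla\rho^\top\nabla g_t\big)\big]
\le2a^2\|e^{a\rho}g_t\|_2^2.
\]
So the operator $e^{a\rho}U_\tau e^{-a\rho}$ has norm at most $e^{a^2\tau}$. Taking
$a=\pm\tau^{-1/2}$ yields
\begin{equation}\label{eq:davies}
\sE\big[gg'\cosh\big((\rho-\rho')/\sqrt\tau\big)\big]\le e\,\|g\|_2^2.
\end{equation}

\emph{Step 2: A Weighted Inequality.} We show that every $f\in L^2(H,\sP_0)$ satisfies
\begin{equation}\label{eq:local}
\|\one_Bf\|_2^2\le\eta\big(\|f\|_2^2+M\cD(f)\big).
\end{equation}
Since $\cD(|f|)\le\cD(f)$, we may assume $f\ge0$. Put
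\[
\alpha=\sqrt\ell/10,\qquad\rho=\min\{d(\cdot,B),D/2\},\qquad w=e^{-\alpha\rho},\qquad
\psi=w-e^{-\alpha D/2}.
\]
Then $0\le\psi\le1$, and $\omega\le\tau\ell/12$ wherever $\psi>0$. As $\alpha^2\tau\le1$, the
power series of $\cosh$ gives
\[
(\psi-\psi')^2=2ww'\big(\cosh(\alpha(\rho-\rho'))-1\big)
\le2\alpha^2\tau\,ww'\cosh\big((\rho-\rho')/\sqrt\tau\big).
\]
By \eqref{eq:davies} with $g=wf$, we get
$\sE[ff'(\psi-\psi')^2]\le2e\alpha^2\tau\|wf\|_2^2\le(\tau\ell/16)\|wf\|_2^2$.

Now apply \eqref{eq:expand} to $g=\psi f$. Pairs with exactly one point in $H$ contribute
$\sE_0[\omega\psi^2f^2]$ to its left-hand side. For pairs with both points in $H$, we use
$|\psi f-\psi'f'|\le|f-f'|+\min\{f,f'\}|\psi-\psi'|$. This gives
\[
\frac{\tau\ell}{3}\|\psi f\|_2^2\le\frac{\tau\ell}{12}\|\psi f\|_2^2+2\cD(f)
+\frac{\tau\ell}{16}\|wf\|_2^2.
\]
Consequently,
\[
\|wf\|_2^2\le2\|\psi f\|_2^2+2e^{-\alpha D}\|f\|_2^2
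\le\frac{16}{\tau\ell}\cD(f)+\frac12\|wf\|_2^2+2e^{-\alpha D}\|f\|_2^2.
\]
Since $w=1$ on $B$, rearranging proves \eqref{eq:local}.

\emph{Step 3: The Occupation Time.} A chain started outside $H$ never visits $B$. The second
moment in the lemma is therefore $M^{-2}\sum_{i,j}\langle\one_B,K^{|i-j|}\one_B\rangle$. For
$z\in[0,1]$,
\[
\frac1{M^2}\sum_{i,j=1}^Mz^{|i-j|}\le\min\Big\{1,\frac{2}{M(1-z)}\Big\}\le\frac{3}{1+M(1-z)}.
\]
By the spectral theorem, the second moment is at most $3\langle\one_B,f\rangle$, where
$f=(I+M(I-K))^{-1}\one_B$. This function satisfies $\langle\one_B,f\rangle=\|f\|_2^2+M\cD(f)$. The
Cauchy--Schwarz inequality and \eqref{eq:local} give
$\langle\one_B,f\rangle^2\le\sP_0(B)\,\eta\,\langle\one_B,f\rangle$, which proves the lemma.
\end{proof}

The remaining two lemmas supply the ingredients of the hard targets. We assume
$C_0L\le n\le\lceil L^5\rceil$ with $C_0$ sufficiently large. The other constants in these lemmas
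do not depend on $C_0$. Put
\[
\beta=2q+A+6,\qquad\eps=r^{-\beta},\qquad k=\lceil\sqrt{nL}\rceil.
\]
Let $\nu$ be the rotation-invariant probability measure on the $k$-dimensional subspaces of
$\R^n$, and define $T(w)=\nu\{V:\sqrt n\,\|P_V\be_1\|\ge w\}$ for $w\in\R$.

\begin{lemma}\label{lem:subspace}
Define $b$ by $T(b)=\eps$, and let $h=30\sqrt{\beta L}$. Then $b\asymp(nL)^{1/4}$. There is
$\bar w\in[b+\sqrt L,\sqrt{n/2}]$ such that $T(\bar w)\le\eps^2$ and
\begin{equation}\label{eq:hazard}
T(w-y)\le e^{hy}\,T(w)\qquad\text{for all }w\le\bar w\text{ and }y\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Let $W=\sqrt n\|P_V\be_1\|$ with $V\sim\nu$. Then $W^2/n$ has the beta distribution with
parameters $k/2$ and $(n-k)/2$. In particular, $\sE[W^2]=k$ and $\Var(W^2)\le2k$. Chebyshev's
inequality gives $T(\sqrt{k/2})\ge1/2$, so $b\ge\sqrt{k/2}$.

The density of $W$ on $(0,\sqrt n)$ is proportional to $e^{\chi}$, where
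\[
\chi(w)=(k-1)\log w+\frac{n-k-2}{2}\log(n-w^2),\qquad
-\chi''(w)=\frac{k-1}{w^2}+\frac{(n-k-2)(n+w^2)}{(n-w^2)^2}.
\]
The mode $w_0$ satisfies $w_0^2=n(k-1)/(n-3)\in[k-1,2k]$. For large $C_0$, we have $n-k-2\ge n/2$.
Hence $-\chi''\ge1/2$ everywhere, and $-\chi''\le7$ on $[w_0,\sqrt{n/2}]$. By concavity of $\chi$,
the hazard rate
\[
-\frac{T'(w)}{T(w)}=\Big(\int_0^{\sqrt n-w}e^{\chi(w+z)-\chi(w)}\,dz\Big)^{-1}
\]
is nondecreasing. For $w\ge w_0$, it is at least $-\chi'(w)\ge(w-w_0)/2$. Thus
$T(w_0+y)\le e^{-y^2/4}$ for $y\ge0$, and so $b\le w_0+2\sqrt{\beta L}\le C(nL)^{1/4}$.

Set $\bar w=w_0+3\sqrt{\beta L}$. Then $\bar w\ge b+\sqrt L$ and $T(\bar w)\le\eps^2$. For large
$C_0$, we also have $\bar w+1\le\sqrt{n/2}$. On $[\bar w,\bar w+1]$, it follows that
$-\chi'\le a\coloneqq7(3\sqrt{\beta L}+1)$. The hazard rate at $\bar w$ is therefore at most
$a/(1-e^{-a})\le h$. By monotonicity, this bound holds on $(0,\bar w]$. Since $T=1$ on
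$(-\infty,0]$, integration gives \eqref{eq:hazard}.
\end{proof}

The last lemma constructs the polytope that conceals the subspaces. It uses the random covering
argument of \citet{Rogers}, at a scale adapted from \citet{Naz}.

\begin{lemma}\label{lem:cover}
There are a finite set $S$ of unit vectors containing $\be_1$ and a number
$w_1\in[b,\,b+C\kappa/\sqrt L]$ such that $g_0(\bx)=\max_{\bth\in S}\bth^\top\bx$ satisfies
\begin{equation}\label{eq:cover}
g_0(\bx)\ge b\|\bx\|/\sqrt n\qquad\text{for all }\bx\in\R^n.
\end{equation}
Moreover, for every $k$-dimensional subspace $V$,
\begin{equation}\label{eq:tails}
\sP_0\big(g_0(\bX)\ge w_1\big)\le\eps\qquad\text{and}\qquad
\sP_0\big(\|P_V\bX\|\ge w_1\big)\le2\eps.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu(w)=\sP(\sqrt n\,\theta_1\ge w)$, where $\bth$ is uniform on the unit sphere. Put
$b_1=b+n^{-1/2}<\sqrt n$. Take a $(1/n)$-net of the sphere with at most $(3n)^n$ points, and draw
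$\lceil2n\log(3n)/\mu(b_1)\rceil$ independent uniform unit vectors. With probability at least
$1-(3n)^{-n}$, every net point $\by$ has a drawn vector $\bth$ with
$\bth^\top\by\ge b_1/\sqrt n=b/\sqrt n+1/n$. Fix such an outcome, and add $\be_1$ to form $S$.
Then \eqref{eq:cover} holds, and $|S|\,\mu(b_1)\le2n\log(3n)+2\le r$.

The density of $\sqrt n\,\theta_1$ is proportional to $(n-w^2)_+^{(n-3)/2}$. Its logarithmic
derivative is at most $-b/2$ on $[b,\sqrt n)$. Hence $\mu(b_1+y)\le e^{-by/2}\mu(b_1)$ for
$y\ge0$. With $b_2=b_1+4\beta L/b$, a union bound gives
\[
\sP_0\big(g_0(\bX)\ge b_2\|\bX\|/\sqrt n\big)\le|S|\,\mu(b_2)\le r\eps^2.
\]
By rotation invariance, $\sP_0(\|P_V\bX\|\ge b_2\|\bX\|/\sqrt n)=T(b_2)\le\eps$. By concentration,
$\sP_0(\|\bX\|\ge\sqrt n+2\sqrt{\beta L})\le\eps^2$. So \eqref{eq:tails} holds with
$w_1=b_2(1+2\sqrt{\beta L/n})$. Finally, $b\asymp(nL)^{1/4}$ and $n\ge L$ imply
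\[
w_1-b\le C\Big(\frac1{\sqrt n}+\frac Lb+b\sqrt{\frac Ln}\Big)\le C\,\frac{L^{3/4}}{n^{1/4}}
=\frac{C\kappa}{\sqrt L}.\qedhere
\]
\end{proof}

\end{document}
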